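# Multivariate sensitivity analysis: a short proof that Lamboni's covariance estimators are unbiased and have minimum variance among mixture-unbiased estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For a vector-valued model with independent inputs, the first-order and total-effect covariance matrices measure the influence of a group of inputs. Lamboni (2019) estimates them by averaging kernels over $m$ independent $p\times q$ arrays of outputs, and states that these averages are consistent, minimum variance unbiased estimators. We give a short, self-contained proof that uses neither the Hoeffding decomposition nor the theory of U-statistics, and we specify the class in which the variance is minimal. First, both kernels are averages of ordinary sample covariances, which gives unbiasedness and consistency under finite second moments. Second, under finite fourth moments, one coefficient of a polynomial gives minimum variance among the functions of the outputs that remain unbiased under mixtures of models. This class contains every unbiased average of a function of one array and, for $m=1$, every unbiased function of the outputs. Third, some restriction is unavoidable: for every $m\ge2$, the variance is not minimal among all unbiased functions of the outputs.

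*Keywords:* Generalized sensitivity indices, Minimum variance, Sample covariance, Symmetrization, Unbiased estimation.

## 1. Introduction

Numerical models often return many outputs at once, and their users need to know which uncertain inputs drive them. Sobol' indices ([1]) answer this question for one output. Their multivariate versions, the generalized sensitivity indices (GSIs) of [2; 3], are normalized traces of the first-order and total-effect covariance matrices.

Lamboni ([4]) estimates these two matrices with kernels of degree $(p,q)$; see [5; 6] for a single output and [7] for dependent inputs. The main result of [4] (Theorems 1–3) is that the estimators are unbiased, consistent and of minimum variance. Unbiasedness is obtained there by expanding each kernel separately into four multiple sums, over several pages. Minimum variance is referred to the theory of U-statistics, and the competing estimators are not specified.

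Shorter arguments for unbiasedness are known for a single output. Owen computes the cross-moments of model runs from the ANOVA decomposition ([8]) and expands products of two differences ([9]). The total-effect kernel is the double Monte Carlo estimator of [10], known to be unbiased ([11], Remark 3). The first-order variance is the covariance of two runs that share the inputs under study, which is the pick-freeze identity ([1; 12]). One may also use the expected mean squares of a crossed random design ([13]). Related estimators for nested designs are studied in [14; 15].

In this paper, first, we observe that the two kernels average the off-diagonal and the diagonal blocks of one sample covariance matrix. A single conditioning argument then treats both kernels, for all degrees and any number of outputs. Second, we prove minimum variance directly, for both matrices and their traces at once. The idea of reading off a polynomial coefficient and then symmetrizing is due to Halmos ([16]). We apply it to a weighted form of the row and column resampling studied in [17; 18].

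Third, we show that the competitors have to be specified. If minimum variance is meant among *all* unbiased functions of the outputs, then the statement of [4] is true for sample size $m=1$ and false for every $m\ge2$. We prove it for all $m$ among *mixture-unbiased* estimators, which include all unbiased averages of a kernel of the outputs. On this point our theorem is narrower than the wording of [4], as any correct version must be.

Section 2 recalls the two matrices. Section 3 states the results on the kernels, the estimators and the GSIs, and Section 4 concludes. The proof of the main result consists of Appendices A and B.

### Notation and preliminary

Let $\mathbf f(\mathbf X)\in\mathbb R^N$ be the output, where $\mathbf X=(X_1,\dots,X_d)$ has law $\mu$. Fix a non-empty $u\subseteq\{1,\dots,d\}$, and write $A=\mathbf X_u$ for the inputs in $u$ and $B=\mathbf X_{\sim u}$ for the others. The assumptions are those of [4]:

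- A1: the inputs are independent;
- A2: $\mathbb E\|\mathbf f(\mathbf X)\|^2<\infty$;
- A3: $\mathbb E\|\mathbf f(\mathbf X)\|^4<\infty$.

The integers $p,q\ge2$ are fixed. We write $[n]=\{1,\dots,n\}$, $\mathbb V$ for the covariance matrix, $\mathrm{Tr}$ for the trace and $\preceq$ for the Loewner order.

## 2. The two covariance matrices and their indices

The total-effect function is $\mathbf g(a,b)=\mathbf f(a,b)-\mathbb E\,\mathbf f(A,b)$. Under A1 and A2, the first-order and total-effect covariance matrices are

$$\Sigma_u=\mathbb V\big(\mathbb E[\mathbf f(A,B)\mid A]\big),\qquad \Sigma_u^{tot}=\mathbb V\big(\mathbf g(A,B)\big).\tag{2.1}$$

When $D=\mathrm{Tr}\,\mathbb V(\mathbf f(\mathbf X))$ is positive, the classical first-order and total GSIs form the vector

$$\mathbf S=\frac1D\big(\mathrm{Tr}\,\Sigma_u,\ \mathrm{Tr}\,\Sigma_u^{tot}\big)^T.\tag{2.2}$$

## 3. Estimators of the covariance matrices and of the indices

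### 3.1. Kernel functions as averages of sample covariances

Take copies $A_1,\dots,A_p$ of $A$ and $B_1,\dots,B_q$ of $B$, all independent. The *output array* $\mathbf Y$ has entries $Y_{jl}=\mathbf f(A_j,B_l)$. With $\Delta_{jl}=\sum_{j'\ne j}(Y_{jl}-Y_{j'l})$, the kernels (4.25) and (4.26) of [4] are

$$\mathbf K=\frac{\sum_j\sum_{l\ne k}\Delta_{jl}\Delta_{jk}^T}{p^2(p-1)q(q-1)},\qquad \mathbf K^{tot}=\frac{\sum_j\sum_l\Delta_{jl}\Delta_{jl}^T}{p^2(p-1)q}.$$

Let $\bar Y_l$ be the mean of column $l$, and let

$$C_{lk}=\frac1{p-1}\sum_{j=1}^p(Y_{jl}-\bar Y_l)(Y_{jk}-\bar Y_k)^T$$

be the sample covariance of columns $l$ and $k$. Since $\Delta_{jl}=p(Y_{jl}-\bar Y_l)$, we have

$$\mathbf K=\frac1{q(q-1)}\sum_{l\ne k}C_{lk},\qquad \mathbf K^{tot}=\frac1q\sum_lC_{ll}.\tag{3.3}$$

In particular, permuting the rows or the columns of $\mathbf Y$ changes neither kernel.

**Theorem 1.** *Under A1 and A2, $\mathbb E\,C_{ll}=\Sigma_u^{tot}$, and $\mathbb E\,C_{lk}=\Sigma_u$ for $l\neq k$. Hence*

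$$\mathbb E\,\mathbf K=\Sigma_u,\qquad \mathbb E\,\mathbf K^{tot}=\Sigma_u^{tot}.\tag{3.4}$$

**Proof.** See Appendix A. □

### 3.2. Estimators and their minimum variance property

The data $\mathcal Y=(\mathbf Y_1,\dots,\mathbf Y_m)$ are $m$ independent output arrays, and an *estimator* is a measurable function of $\mathcal Y$. The estimators of [4] are

$$\widehat\Sigma_u=\frac1m\sum_{i=1}^m\mathbf K(\mathbf Y_i),\qquad \widehat\Sigma_u^{tot}=\frac1m\sum_{i=1}^m\mathbf K^{tot}(\mathbf Y_i).\tag{3.5}$$

To treat all targets together, fix a linear map $L$ from pairs of matrices to a Euclidean space, and put

$$\theta=L(\Sigma_u,\Sigma_u^{tot}),\qquad H=L(\mathbf K,\mathbf K^{tot}),\qquad \widehat\theta=\frac1m\sum_{i=1}^mH(\mathbf Y_i).\tag{3.6}$$

For instance, $L$ may return the entries of either matrix, or the pair of traces.

A *model* is a pair $(\mu,\mathbf f)$ satisfying A1 and A3, with $d$, $u$ and $N$ fixed. An estimator is *unbiased* if its mean is $\theta$ under every model.

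**Definition 1.** *Consider finitely many models, with array laws $P_r$ and parameters $\theta_r$, and probability weights $\lambda_r$. An estimator is mixture-unbiased if, for every such choice, its mean is $\sum_r\lambda_r\theta_r$ when $\mathbf Y_1,\dots,\mathbf Y_m$ are i.i.d. with law $\sum_r\lambda_rP_r$.*

The mean of a function of one array is linear in the law of that array. Together with Theorem 1, this shows that the following estimators are mixture-unbiased:

a) every unbiased estimator, when $m=1$;

b) every unbiased estimator $\sum_ih_i(\mathbf Y_i)$, and so the average of any unbiased kernel of the array, whether or not it is symmetric or quadratic;

c) every estimator whose mean is $\int H\,dP$ for i.i.d. arrays of an arbitrary law $P$ with finite fourth moments.

Class b) contains $\widehat\theta$. Class c) is the one to which the classical optimality of U-statistics refers when $\widehat\theta$ is viewed as a U-statistic of the $m$ arrays.

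**Theorem 2.** *Let $m\ge1$, and assume A1 and A2.*

*i) We have $\mathbb E\,\widehat\theta=\theta$, and $\widehat\theta\to\theta$ almost surely as $m\to\infty$.*

*ii) If A3 holds, then $m\,\mathbb E\|\widehat\theta-\theta\|^2=\mathrm{Tr}\,\mathbb V(H)$, and $\sqrt m(\widehat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V(H))$ as $m\to\infty$.*

*iii) If A3 holds, then every mixture-unbiased estimator $T$ with $\mathbb E\|T\|^2<\infty$ satisfies*

$$\mathbb V(T)=\mathbb V(\widehat\theta)+\mathbb E\big[(T-\widehat\theta)(T-\widehat\theta)^T\big].\tag{3.7}$$

*Thus $\mathbb V(\widehat\theta)\preceq\mathbb V(T)$, with equality only if $T=\widehat\theta$ almost surely.*

**Proof.** See Appendix B. □

The three choices of $L$ mentioned above give Theorem 2, Theorem 3 and Corollary 2 of [4], with the competitors made explicit. Versions in which only $\mathbf f$ varies, or only the input law varies, are given in Remark 1 of Appendix B.

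### 3.3. Failure of minimum variance among all unbiased estimators

The estimators (3.5) center each array separately. Pooling the information on the mean across replicates, as is done in [8; 12], can be better.

Take $N=1$ and $m\ge2$, and write $Y_{ijl}$ for the entries of $\mathbf Y_i$. Let $W$ be the average of the products $Y_{ijl}Y_{ij'l'}$ with $j\ne j'$ and $l\ne l'$. Let $Z$ be the average of the products $Y_{ijl}Y_{i'j'l'}$ with $i\ne i'$.

**Proposition 1.** *Let $N=1$ and $m\ge2$, and let $\widehat\theta$ be $\widehat\Sigma_u$ or $\widehat\Sigma_u^{tot}$. Then $T=\widehat\theta+W-Z$ is unbiased. If the output depends only on $A$ and takes the values $\pm1$ with equal probabilities, then*

$$\mathbb V(T)=\frac2{m(m-1)p^2}<\frac2{mp(p-1)}=\mathbb V(\widehat\theta).\tag{3.8}$$

**Proof.** See Appendix C. □

For $N>1$, the same correction applies to the first diagonal entry. So "mixture-unbiased" cannot be replaced by "unbiased" in Theorem 2 for any $m\ge2$.

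### 3.4. Joint estimator of the two indices

Let $L$ return the pair of traces, so that $\mathbf S=\theta/D$. Let $\widehat D$ be the trace of the sample covariance matrix of $M$ i.i.d. model runs, which need not be independent of $\mathcal Y$. Put $\widehat{\mathbf S}=\widehat\theta/\widehat D$ (zero if $\widehat D=0$) and $\Gamma=\mathbb V(H)/D^2$. We recover Theorem 4 of [4], with its implicit non-degeneracy conditions written out.

**Corollary 1.** *Assume A1, A3 and $D>0$, and let $m,M\to\infty$.*

*i) We have $\widehat{\mathbf S}\xrightarrow{\mathcal P}\mathbf S$.*

*ii) If $m/M\to0$, then $\sqrt m(\widehat{\mathbf S}-\mathbf S)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma)$.*

*iii) Suppose also that $\Gamma$ is invertible, that $\widehat\Gamma\xrightarrow{\mathcal P}\Gamma$, and that $c_m$ tends to the $(1-\alpha)$-quantile of $\chi^2_2$, as the corresponding Hotelling quantile does. Then*

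$$\mathbb P\Big[m(\widehat{\mathbf S}-\mathbf S)^T\,\widehat\Gamma^{-1}(\widehat{\mathbf S}-\mathbf S)\le c_m\Big]\to1-\alpha.\tag{3.9}$$

**Proof.** See Appendix D. □

## 4. Conclusion

The estimators of [4] are unbiased because they are averages of sample covariances. Under A1 and A3, they have minimum variance among mixture-unbiased estimators because every such estimator reduces to them when it is averaged over the relabelings of the data. For $m\ge2$, an unbiased estimator outside this class can do better for some models by combining outputs from different arrays.

## Appendix A. Proof of Theorem 1

Put $G_{jl}=\mathbf g(A_j,B_l)$, which is square integrable by A2. The difference $Y_{jl}-G_{jl}$ does not depend on $j$, so $C_{lk}$ is also the sample covariance of columns $l$ and $k$ of $G$:

$$C_{lk}=\frac1p\sum_jG_{jl}G_{jk}^T-\frac1{p(p-1)}\sum_{j\ne j'}G_{jl}G_{j'k}^T.\tag{A.1}$$

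Given $B_1,\dots,B_q$, the rows of $G$ are i.i.d. and centered. Hence $\mathbb E\,C_{lk}=\mathbb E[G_{1l}G_{1k}^T]$.

For $l=k$, this is $\Sigma_u^{tot}$ by definition. For $l\ne k$, the two factors are independent given $A_1$, with common conditional mean $\mathbb E[Y_{11}\mid A_1]-\mathbb E\,Y_{11}$. Their product therefore has mean $\Sigma_u$. Now (3.3) gives (3.4). □

## Appendix B. Proof of Theorem 2

By Theorem 1, $\widehat\theta$ is an average of i.i.d. vectors with mean $\theta$. These vectors are quadratic in the outputs, so they are square integrable under A3. Points i) and ii) follow from the strong law of large numbers, the additivity of variances and the central limit theorem.

For Point iii), put $U=T-\widehat\theta$. Both terms are mixture-unbiased, so $U$ has mean zero under every mixture in Definition 1. Let $\Pi$ be the finite group of relabelings of the data: permute the $m$ arrays, and permute the rows and the columns within each array. We claim that, for every possible value $y=(y_1,\dots,y_m)$ of the data,

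$$\sum_{\pi\in\Pi}U(\pi y)=0.\tag{B.1}$$

Take positive numbers $s_{ij}$ and $t_{il}$, for $i\in[m]$, $j\in[p]$ and $l\in[q]$. For each triple $\gamma=(i,\rho,\kappa)$, where $i\in[m]$ and $\rho:[p]\to[p]$, $\kappa:[q]\to[q]$ are arbitrary maps, define an array and a weight by

$$y^\gamma=\big(y_{i,\rho(j),\kappa(l)}\big)_{j,l},\qquad w_\gamma=\prod_{j=1}^ps_{i,\rho(j)}\prod_{l=1}^qt_{i,\kappa(l)}.$$

Draw $\gamma$ with probability proportional to $w_\gamma$. Given $i$, the labels $\rho(j)$ and $\kappa(l)$ form two independent i.i.d. samples. So $y^\gamma$ is then the output array of a model: one input in $u$ selects a row of the table $y_i$, one input outside $u$ selects a column, and the output is that entry. (If $u=[d]$, the columns of $y_i$ coincide and no column selector is needed.) The law of $y^\gamma$ is thus a mixture as in Definition 1, and

$$\sum_{\gamma_1,\dots,\gamma_m}w_{\gamma_1}\cdots w_{\gamma_m}\,U(y^{\gamma_1},\dots,y^{\gamma_m})=0.$$

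The left side is a polynomial in the $s_{ij}$ and $t_{il}$ that vanishes for all positive values, so its coefficients are zero. The monomial $w_{\gamma_1}\cdots w_{\gamma_m}$ contains every variable exactly once if and only if each $i$ is used once and all the maps $\rho,\kappa$ are bijections. The coefficient of the product of all the variables is therefore the sum in (B.1), which proves the claim.

Every $\pi\in\Pi$ preserves both $\widehat\theta$ and the law of $\mathcal Y$. Hence

$$\mathbb E\big[U(\mathcal Y)(\widehat\theta-\theta)^T\big]=\mathbb E\Big[\frac1{|\Pi|}\sum_{\pi\in\Pi}U(\pi\mathcal Y)\,(\widehat\theta-\theta)^T\Big]=0.$$

Since $T-\theta=(\widehat\theta-\theta)+U$, this gives (3.7). □

**Remark 1.** The proof needs unbiasedness only under the mixtures it constructs. This yields two variants of Point iii).

- *The law $\mu$ may be held fixed in Definition 1*, provided that $u$ and its complement each contain an input with a continuous distribution function. Cutting these two inputs at quantiles produces the selectors, so each table becomes a step function $\mathbf f$.
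- *The function $\mathbf f$ may be held fixed and $T$ may use the inputs*, provided that $T$ is mixture-unbiased as the independent vectors $A$ and $B$ range over all finitely supported laws. Apply the same proof to the arrays of pairs $(A_j,B_l)$, noting that Appendix A uses A1 only through the independence of $A$ and $B$.

## Appendix C. Proof of Proposition 1

Each product in $W$ or $Z$ has two independent factors distributed as the output. So $\mathbb E\,W=\mathbb E\,Z$ under every model, and $T$ is unbiased.

In the stated model, $Y_{ijl}=\xi_{ij}$, where the $\xi_{ij}$ are independent uniform signs, and $\mathbf g=\mathbf f$. Equations (A.1) and (3.3) give $\widehat\theta=1-W$, and hence $T=1-Z$. The products of two distinct signs are centered and orthonormal. Now $W$ is the average of $m\binom p2$ such products, and $Z$ is the average of $\binom m2p^2$ of them. The variances are the reciprocals of these two numbers, which is (3.8). □

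## Appendix D. Proof of Corollary 1

Let $F_1,\dots,F_M$ be the $M$ runs minus their expectation, and let $\bar F$ be their average. Then

$$\frac{M-1}M\,\widehat D=\frac1M\sum_{r=1}^M\|F_r\|^2-\|\bar F\|^2.$$

The first term on the right has mean $D$ and, by A3, variance $O(1/M)$. The term $\|\bar F\|^2$ is non-negative with mean $D/M$. So $\sqrt M(\widehat D-D)$ is bounded in probability, and Point i) follows from Theorem 2 i).

On the event $\widehat D>0$, whose probability tends to one,

$$\sqrt m(\widehat{\mathbf S}-\mathbf S)=\frac{\sqrt m(\widehat\theta-\theta)-\sqrt{m/M}\,\sqrt M(\widehat D-D)\,\mathbf S}{\widehat D}.$$

Theorem 2 ii) and Slutsky's theorem give Point ii). Under the assumptions of Point iii), the quadratic form in (3.9) then converges in distribution to $\chi^2_2$. This law has a continuous distribution function, which proves (3.9). □
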